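# Slow Multiway Spectral Partitioning: Well-Clustered Graphs, Cut Functions, and Lower Bounds for a Simple Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case behavior of Eldén's multiway spectral partitioning algorithm is studied, in exact arithmetic. The algorithm starts from a pivoted QR decomposition, and alternates between rotating the $k$ leading eigenvectors and truncating them to indicator form. For $k\ge5$, connected unweighted graphs on $n$ nodes are constructed, arbitrarily close to being $k$-partitionable, on which it needs $n^{\Omega(k^2)}$ iterations. This becomes $\exp(n^{\Omega(1)})$ when $k$ grows with $n$. In one family the eigenvalue gap is close to 1. In a second family, where only the relative gap is large, both of Eldén's cut functions exceed their spectral lower bound by a polynomial factor during all these iterations, and then drop to within a factor $1+o(1)$ of it. For weighted graphs and fixed $k\ge3$, the largest number of different partitionings in one run is shown to be $\Theta(n^{k(k-1)/2})$.

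**Running title:** Slow Multiway Spectral Partitioning

## 1 Introduction

Suppose that the $n$ nodes of an undirected graph are to be divided into $k>2$ clusters. Let $X\in\mathbb R^{n\times k}$ hold the eigenvectors for the $k$ largest eigenvalues of the normalized adjacency matrix. Eldén [5] obtains the clusters from an approximate solution of
$$
\min_{Q,\Psi}\|XQ-\Psi\|,
$$
where $Q$ is orthogonal and $\Psi$ has one nonzero element in each row. His method, QR+SSO, minimizes alternately over $Q$ and $\Psi$ [6], starting from the pivoted QR method of [4]. The result is judged by two cut functions, $\Psi^{\rm cut}$ and $\Phi^{\rm cut}$. Both are at least $L_k$, a spectral measure of the distance to a graph with $k$ components.

In the experiments of [5], QR+SSO never takes more than six iterations, and the starting approximation is almost as good as the final one. One may hope to prove such statements under the favorable conditions discussed there: small $L_k$, a clear eigenvalue gap, a small residual, and nonnegative $\Psi$.

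We show that this cannot be done, even for unweighted graphs. Under all four conditions the number of iterations can be superpolynomial. If the gap is measured relative to $L_k$, the iterations can also be necessary: every early iterate has a poor cut, and every late one a nearly optimal cut. For weighted graphs we determine the exact exponent of the number of partitionings visited.

Two ideas are used. First, near a well-clustered graph the nodes that lie between two clusters act as threshold switches, which communicate through $Q$. We build a counter from such switches. Second, the counter needs switches of exponentially different strengths, whereas the degrees in an unweighted graph differ only polynomially. We therefore give the graph a mirror symmetry. The effects of a node and its mirror image then cancel, except for a remainder that is controlled by long paths.

Section 2 recalls the algorithm, and Section 3 states the bounds. The counter is described in Section 4. It is realized by unweighted graphs in Section 5 and by weighted graphs in Section 6. Section 7 contains conclusions.

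Rounding by alternating rotations goes back to [15, 16]. We know of no published lower bound on the number of iterations of these graph algorithms or of QR+SSO. Higher-order Cheeger inequalities [10, 12] and structure theorems [13] describe the clusters and the eigenvectors, but not this iteration. Graphs on which spectral bisection gives poor cuts are found in [8].

The closest lower bounds concern freely chosen point sets. They are those of Arthur and Vassilvitskii [1] and Vattani [14] for Kmeans, and that of [2] for the iterative closest point algorithm. From these papers we take the idea of a heavy gadget that repeatedly resets a lighter one. Exponential transients in general symmetric threshold networks are also known [7]. Our upper bound is the standard cell count, cf. [9].

## 2 Notation and Preliminaries

The adjacency matrix is $B$, the degree matrix is $D$, and $A=D^{-1/2}BD^{-1/2}$ has eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$. Unless otherwise stated, $\|\cdot\|$ is the Frobenius norm. If $Y^TY=I$ and the rows of $D^{-1/2}Y$ are $\varphi_\alpha^T$, then
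$$
I-Y^TAY=\sum_{\text{edges }\{\alpha,\beta\}}b_{\alpha\beta}(\varphi_\alpha-\varphi_\beta)(\varphi_\alpha-\varphi_\beta)^T. \tag{1}
$$
The three quantities from [5] are norms of (1).

- $L_k=(\sum_{i\le k}(1-\lambda_i)^2)^{1/2}$ is obtained for $Y=X$. It is the minimum over all $Y$.
- $\Psi^{\rm cut}$ is obtained for $\varphi_\alpha=\operatorname{Vol}(\mathcal R_j)^{-1/2}e_j$, where $\mathcal R_j$ is the part containing $\alpha$.
- $\Phi^{\rm cut}$ is obtained when $Y$ is $|\Psi|$ with normalized columns.

We write $\operatorname{pol}(G)$ for the orthogonal polar factor of $G$.

> **Algorithm 1 (QR+SSO [5]).**
> 1. Select $k$ columns of $X^T$ by QR with column pivoting. Let $Q_0$ be the polar factor of the matrix that they form.
> 2. For $r=0,1,\dots$, obtain $\Psi_r$ from $XQ_r$ by keeping only the element of largest modulus in each row, and put $Q_{r+1}=\operatorname{pol}(X^T\Psi_r)$.

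The position of the retained element is the *label* of the node, and the labels define the partitioning. Ties go to the smallest index; none occur in our examples. The stopping rule in [5] requires that two consecutive partitionings agree. All arithmetic is exact.

**Lemma 2.1.** *Suppose that the leading eigenspace has an orthonormal basis $X$ whose rows at $k$ nodes, called anchors, form a symmetric matrix $T$ with $\|T-I\|\le1/4$. Suppose that all other rows are shorter than $3/4$. Then, whichever orthonormal basis is supplied, Algorithm 1 runs as it does on $X$ with $Q_0=I$, up to the numbering of the parts.*

*Proof.* Each anchor row has distance at least $3/4$ from the span of the other anchor rows. Hence the pivots are the anchors. For the basis $XO$ the selected matrix is $O^TTP$, with $P$ a permutation matrix. Its polar factor is $O^TP$, so the rotated basis is $XP$. Later iterates depend only on the rotated basis. ∎

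**Lemma 2.2.** *Let $G=G_0+G_1$, where $G_0$ is diagonal with elements in $[1/2,2]$, and $G_1$ has zero diagonal and sufficiently small norm. Then, with an absolute constant,*
$$
\operatorname{pol}(G)=I+\Omega+O(\|G_1\|^2),\qquad \Omega_{ij}=\frac{G_{ij}-G_{ji}}{G_{ii}+G_{jj}}.
$$

*Proof.* The matrix $G_0+G_1-\Omega G_0$ is symmetric, with eigenvalues at least $1/4$. It differs from $e^{-\Omega}G$ by $O(\|G_1\|^2)$. The polar factor is Lipschitz, with an absolute constant, on matrices whose singular values are at least $1/8$ [11]. Thus $e^{-\Omega}\operatorname{pol}(G)=I+O(\|G_1\|^2)$. ∎

Our intermediate graphs have loops, and a loop of weight $b_{\alpha\alpha}$ is counted once in the degree. The loops are removed by *expansion*. Every node is replaced by a cell of $W$ copies, in such a way that each copy of $\alpha$ has total weight $b_{\alpha\beta}$ to the cell of $\beta$.

The vectors that are constant on cells reproduce the old spectrum. The vectors that sum to zero on every cell give the *new eigenvalues*. If these are smaller than $\lambda_k$, then the rows of $X$ are only repeated and divided by $\sqrt W$. In the setting of Lemma 2.1, pivoting selects one copy of each anchor. The matrices $Q_r$, the labels, the residuals and the cut functions are then unchanged.

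Finally, put $x\wedge y=xy^T-yx^T$ and $E_{ij}=e_i\wedge e_j$. On skew-symmetric matrices we use $\langle u,v\rangle=\frac12\operatorname{tr}(u^Tv)$. The $E_{ij}$ with $i<j$ are then orthonormal, and
$$
\langle x\wedge y,u\rangle=x^Tuy. \tag{2}
$$

## 3 Bounds for the Number of Iterations

**Theorem 3.1 (unweighted graphs).** *There is an absolute constant $c$ with the following property. Let $k\ge5$ and $m,R\ge2$ be integers, and put $\kappa=\lfloor(k-1)/2\rfloor$ and $p=\binom\kappa2$. There are a connected simple unweighted graph with at most $(kmR)^c$ nodes and an index $r^*\ge m^p$ such that the partitionings of $\Psi_0,\dots,\Psi_{r^*}$ are all different, and*
$$
L_k\le 1/R,\qquad \|XQ_r-\Psi_r\|\le1/R,\qquad \Psi_r\ge0\quad\text{for all }r. \tag{3}
$$
*The graph can be chosen to satisfy either one of the following.*

*(a) $\lambda_{k+1}\le1/R$.*

*(b) $1-\lambda_{k+1}\ge RL_k$, and the cut functions of $\Psi_r$ satisfy*
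$$
\Psi^{\rm cut},\ \Phi^{\rm cut}\ge RL_k\quad(r<r^*),\qquad
\Psi^{\rm cut},\ \Phi^{\rm cut}\le(1+1/R)L_k\quad(r\ge r^*).
$$

The choice $m=R\ge k$ gives $r^*\ge n^{\Omega(k^2)}$ and $R\ge n^{\Omega(1)}$. The choice $m=R=k$ gives $r^*\ge\exp(n^{\Omega(1)})$. Part (b) can then be read as follows.

> *The algorithm may reach a nearly optimal partitioning, although stopping it after polynomially many steps loses a polynomial factor in both cut functions.*

**Theorem 3.2 (weighted graphs).** *Let $k\ge3$ and $m,R\ge2$ be integers, and put $d=\binom k2$. There is a connected weighted graph without loops, with at most $7mk^2$ nodes, for which (3) holds, $\lambda_{k+1}=0$, and the first $m^d$ partitionings are all different. Its weights are rational, of bit length polynomial in $k$, $\log m$ and $\log R$.*

For $m=2$ this gives at least $2^{n/42}$ iterations. For fixed $k$ it gives $\Omega(n^d)$ partitionings. That exponent is optimal, and so is the order $k^2$ of the exponent in Theorem 3.1.

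**Proposition 3.3.** *For $k\ge3$, a run of Algorithm 1 on $n$ nodes contains at most $(300n)^d$ different partitionings.*

*Proof.* We use the following bound from [3]. Consider a real variety of dimension $d$ in $\mathbb R^q$, defined by polynomials of degree at most 2. On this variety, $s$ polynomials of degree at most 2 realize at most $2\cdot3^{q-1}\sum_{j\le d}\binom sj4^j$ sign conditions.

The labels are determined by the signs of the $nd$ quadratics $(XQ)_{\alpha i}^2-(XQ)_{\alpha j}^2$ on the orthogonal group. Here $q=k^2\le3d$, so the bound is at most $(27\cdot4en)^d\le(300n)^d$. ∎

## 4 A Counter

A *switch* $s$ has a direction $v_s$, which is an integer skew-symmetric matrix, a positive integer weight $c_s$, and a threshold $\tau_s\in\mathbb Z+\frac12$. A *configuration* $C$ is a set of switches, which are said to be on. Configurations evolve by
$$
C_{r+1}=\{s:\langle v_s,u(C_r)\rangle>\tau_s\},\qquad u(C)=\sum_{s\in C}c_sv_s. \tag{4}
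$$

A *chain* of length $p$ is a sequence of pairs $(a_t,b_t)$, $t=1,\dots,p$. Each $a_t$ and each $b_t$ is given as a sum of one or two integer skew-symmetric matrices, called its *terms*. These are the terms of level $t$. We require:

- **(C1)** $a_t+b_t$ is orthogonal to all terms of lower levels.
- **(C2)** Every term of level $t$ has positive inner product with $a_t$, with $b_t$, and, if $t<p$, with $a_{t+1}$.
- **(C3)** For $t\ge2$, every term of $a_t$ has positive inner product with $a_{t-1}$.

The positive inner products are integers, and hence at least 1. If $a_t$ has only one term, then (C3) follows from (C2).

Let $h$ be an integer with $\langle v,v\rangle\le h^2$ for all terms $v$, and put $M=36mh^2+1$. Level $t$ of the counter consists of $3m$ *moves*. They are $M^{2t}$ times
$$
b_t,\,a_t,\,a_t;\quad 2b_t,\,a_t,\,a_t;\quad\dots;\quad 2b_t,\,a_t,\,Ma_t .
$$
Let $y_j$ be the sum of the first $j$ moves. Then
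$$
y_{3i-1}=(2i-1)M^{2t}(a_t+b_t),\qquad y_{3i-2}=y_{3i-1}-M^{2t}a_t. \tag{5}
$$
If move $j$ is $ca_t$ or $cb_t$, it has one switch for each term $v$ of $a_t$ or $b_t$, respectively. This switch has direction $v$, weight $c$ and threshold
$$
\tau=\langle v,y_{j-1}\rangle+
\begin{cases}\ \ \frac12M^{2t-1},& t\ge2\text{ and }3\mid j\quad(\text{a waiting move}),\\ -\frac12M^{2t},&\text{otherwise.}\end{cases} \tag{6}
$$
There are at most $6mp$ switches.

**Lemma 4.1.** *Suppose that $C_0$ contains no switch of level $p$. Then there is $r^*\ge m^p$ such that no switch of the last move of level $p$ is on for $r<r^*$, and all of level $p$ is on for $r\ge r^*$. The configurations $C_0,\dots,C_{r^*}$ are different.*

*Proof.* The last assertion follows from the first, since a repetition would make the sequence periodic. We prove the first assertion for the system of levels $1,\dots,t$, by induction on $t$.

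Level $t$ has total weight at most $8mM^{2t}+2M^{2t+1}$, where the second summand comes from the last move. Hence levels $1,\dots,t$ together have weight at most $3M^{2t+1}$. Without that last move they have weight at most $9mM^{2t}$.

Let $z$ be the contribution to $u(C)$ from the levels below $t$. For every term $v$ it follows that
$$
|\langle v,z\rangle|\le\tfrac14M^{2t},\qquad |\langle v,z_0\rangle|\le\tfrac14M^{2t-1}, \tag{7}
$$
where $z_0$ is $z$ without the switches of the last move of level $t-1$.

Say that level $t$ is in *position* $j$ if exactly its first $j$ moves are on. Then $u(C)=y_j+z$. Let $v$ be the direction of a switch in move $i$. By (C2), $\langle v,y_j-y_{i-1}\rangle$ is at least $M^{2t}$ for $i\le j$, and at most $-M^{2t}$ for $i\ge j+2$. So (6) and (7) give three rules.

1. The moves $i\le j$ stay on, and the moves $i\ge j+2$ stay off.
2. Move $j+1$ turns on if it is not a waiting move.
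3. A waiting move $j+1$ stays off if the last move of level $t-1$ is entirely off. It turns on if that move is entirely on, since (C3) then gives $\langle v,z\rangle\ge\frac34M^{2t-1}$.

For $t=1$ the position increases by one in each step until it reaches $3m$, which proves the claim.

Let $t\ge2$, and suppose that level $t$ is in position $3i-2$. By (5), (C1), (C2) and (7), every term $v$ of level $t-1$ has $\langle v,u(C)\rangle\le-\frac34M^{2t}$. All thresholds of that level are at least $-\frac12M^{2t-2}$. One step later, therefore, level $t-1$ is entirely off and level $t$ is in position $3i-1$.

In this position, (5) and (C1) show that the lower levels evolve as if level $t$ were absent. By the induction hypothesis and rule 3, level $t$ waits for at least $m^{t-1}$ steps and then goes to position $3i$. If $i<m$, it continues to position $3i+1$. Starting from position 0, it thus waits $m$ times before it reaches position $3m$, where it remains. ∎

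From now on $C_0=\emptyset$.

## 5 Unweighted Graphs

We prove Theorem 3.1. A graph with loops and polynomially bounded integer weights is analyzed first, and is then expanded.

List the $p$ pairs from $\{1,\dots,\kappa\}$ so that consecutive pairs share an index. For example, take the pairs $\{i,q\}$, $i<q$, in groups $q=2,3,\dots$, and begin each group with the $i$ that ended the previous one. Let $E_1,\dots,E_p$ be the corresponding matrices $E_{ij}$, put $E_0=0$, and define
$$
a_t=2E_t+E_{t-1},\qquad b_t=2E_t-E_{t-1}.
$$
This is a chain with single terms. Indeed, $a_t+b_t=4E_t$, $\langle a_t,b_t\rangle\ge3$, and $\langle a_t,a_{t+1}\rangle=\langle b_t,a_{t+1}\rangle=2$. We use its counter, with $h=3$. Every direction has the form $x\wedge e_j$, where $j$ is the shared index (either index of the pair if $t=1$).

Put $K=kmR$ and $\ell=2p+6$. We write $O^*(x)$ for a quantity of norm at most $K^{c_1}x$, and $\widetilde O(x)$ for one of norm at most $K^{c_1\ell}x$, where $c_1$ is an absolute constant. Let $N=(2K)^{c_2}$. The absolute integer $c_2$ is chosen last, and sufficiently large.

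### 5.1 The Graph

The graph has an involution $\alpha\mapsto\bar\alpha$, called the *mirror*. There are $k$ anchors. They are $1,\dots,\kappa$, their images $\bar1,\dots,\bar\kappa$, and one or two anchors fixed by the mirror. One of the fixed anchors is the *hub* $0$. We describe half of the remaining nodes and their edges. The other half is the mirror image.

A *probe* is a node $s$ with a *home* $j\in\{1,\dots,\kappa\}$ and a coefficient vector $\gamma_s\in\mathbb Z^\kappa$. For each $\gamma_{si}\neq0$ there is a separate path, called a *leg*, that ends in $s$. It starts at anchor $i$ if $\gamma_{si}>0$, and at $\bar i$ otherwise. It has $\ell_{si}$ edges, whose weights are positive integers with product $|\gamma_{si}|$. There are three kinds of probes.

- Each switch $s$ gives a probe with $\gamma_s\wedge e_j=2c_sv_s$ and $\gamma_{sj}=-2c_s\tau_s$. Its leg lengths are $\ell_{si}=\ell$ for $i\ne j$, and $\ell_{sj}=2\ell+2$.
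- Each switch of level $t$ also gives a *partner*. This is the same probe, with $\tau_s$ replaced by $-\frac12M^{2t+5}$.
- Write $E_p=e_i\wedge e_j$. There are two *observers* $o_\pm$ with home $j$. Their nonzero coefficients are $1$ at $i$, with leg length $\ell+1$, and $\pm(2H-1)M^{2p+1}$ at $j$, with leg length $2\ell+3$.

Let $n_0=O^*(1)$ be the total number of non-anchor nodes. It does not depend on $H$ or $N$. We take
$$
H=1\ \text{ for part (a)},\qquad H=24kR^2n_0+1\ \text{ for part (b)}.
$$
By (6), at level $t$ the number $2\tau_s$ is $M^{2t-1}$ times an odd integer of modulus at most $M^2$. Each coefficient is therefore a power of $M$ times an integer $O^*(1)$, and the exponent is smaller than the length of its leg. So all weights on the legs can be taken to be $O^*(1)$.

The remaining edges are added in the following order.

1. Each interior node of a leg is joined to the hub, with the weight that makes its degree $N$.
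2. Each probe with home $j$ is joined to $j$ and to $\bar j$ with equal weights, so that its degree becomes $N$. If parity requires it, an edge of weight 1 to the hub is included.
3. A *heavy edge* of weight $(H-1)N$ joins $o_+$ and $o_-$, so that their degrees become $HN$.
4. The hub is joined to every other anchor with weight $2Rn_0N$.
5. Each anchor receives the loop that makes its degree $N^3$.

### 5.2 The Eigenvectors

Let $A_0$ have ones in the diagonal positions of the anchors, $1-1/H$ in the positions of the two heavy edges, and zeros elsewhere. Then $A-A_0=O^*(1/N)$. The anchor block of $A$ is $I+O^*(N^{-2})$. Interlacing and Weyl's inequality give
$$
L_k=O^*(N^{-2}),\qquad \lambda_{k+1}\le1-1/H+O^*(1/N). \tag{8}
$$

The projector $\Pi$ onto the leading eigenspace is $1/(2\pi\mathrm i)$ times the integral, over $|z-1|=1/(2H)$, of
$$
(z-A)^{-1}=\sum_{q\ge0}(z-A_0)^{-1}\big[(A-A_0)(z-A_0)^{-1}\big]^q. \tag{9}
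$$
On this circle $(z-A_0)^{-1}$ has spectral norm at most $2H$. Hence $\Pi$ is within $O^*(1/N)$ of the coordinate projector onto the anchors.

Let $T$ be the positive definite square root of the anchor block of $\Pi$. Let $X$ be the matrix of anchor columns of $\Pi$, multiplied by $T^{-1}$. This is an orthonormal basis of the leading eigenspace. Its anchor block is $T=I+O^*(1/N)$, and its other rows are $O^*(1/N)$. By Lemma 2.1 we may take $Q_0=I$.

Put $\Lambda=X^TAX$ and $F=N^{3/2}D^{-1/2}X$. Then $F=O^*(1)$, $\Lambda=I+O^*(N^{-2})$, and $D^{-1}BF=F\Lambda$. Reading the last equation row by row gives
$$
F_\alpha=O^*(1/N)+\begin{cases}e_\alpha^T,&\alpha\text{ an anchor},\\ e_0^T,&\alpha\text{ interior to a leg},\\ \frac12(e_j+e_{\bar j})^T,&\alpha\text{ a probe with home }j.\end{cases} \tag{10}
$$
For the observers one solves a system with the matrix
$$
\begin{pmatrix}H&1-H\\1-H&H\end{pmatrix}. \tag{11}
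$$
It has eigenvalue $1$ on $(1,1)^T$ and eigenvalue $2H-1$ on $(1,-1)^T$.

The choice between the labels $j$ and $\bar j$ depends on much smaller quantities. Call a matrix *invariant* if $Y_{\bar\alpha\bar\beta}=Y_{\alpha\beta}$. Its *odd part* is
$$
Y^-_{\alpha\beta}=Y_{\alpha\beta}-Y_{\alpha\bar\beta},
$$
where $\alpha$ and $\beta$ run over the unbarred indices that are not fixed by the mirror. This is the restriction of $Y$ to the vectors that change sign under the mirror. The operation therefore respects products, transposes and polar factors. The matrices $A,\Pi,T,X,\Lambda,F$ are invariant.

**Lemma 5.1.** *The off-diagonal parts of $T^-$ and $\Lambda^-$ are $\widetilde O(N^{-2\ell})$. For every probe $s$,*
$$
F^-_{si}=\hat\gamma_{si}N^{-\ell_{si}}\big(1+O^*(1/N)\big)+\widetilde O(N^{1-3\ell}). \tag{12}
$$
*Here $\hat\gamma=\gamma$, except that the home coefficients of the observers are $\pm M^{2p+1}$. The first term is absent if $\gamma_{si}=0$.*

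*Proof.* In $A^-$ the edges to the hub disappear, and the two edges from a probe to $j$ and $\bar j$ cancel. Only loops, legs and one heavy edge remain. A walk between different anchors must therefore traverse two legs. Thus, in the odd part of (9), the terms with $q<2\ell$ vanish in the positions that join different anchors.

It follows that the anchor blocks of $\Pi^-$ and $A^-\Pi^-$ are diagonal up to $\widetilde O(N^{-2\ell})$. These blocks are $(T^-)^2$ and $T^-\Lambda^-T^-$. The square root and the inverse are Lipschitz near $I$, which proves the first assertion.

Now let $|z-1|\le1/N$. Let $f$ be a vector that changes sign under the mirror and satisfies $D^{-1}Bf=zf$ at all non-anchor nodes. Consider a leg with weights $w_1,\dots,w_L$, from $i$ or $\bar i$ to $s$, whose last interior node is $\alpha$. The equations at its interior nodes have the tridiagonal matrix $z-J$, where $J=O^*(1/N)$. Cramer's rule gives
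$$
\frac{w_L}{N}f(\alpha)=\frac{\gamma_{si}N^{-L}}{\det(z-J)}f(i)+O^*(N^{-2})f(s).
$$
Since $L=O^*(1)$, the determinant is $1+O^*(1/N)$.

Insert these expressions into the equation at $s$. For the observers, solve the resulting two equations, whose matrix is (11) up to $O^*(1/N)$. In all cases,
$$
f(s)=\sum_i g_{si}(z)f(i),\qquad g_{si}(z)=\hat\gamma_{si}N^{-\ell_{si}}\big(1+O^*(1/N)\big),
$$
with $g_{si}$ analytic on the closed disk.

Apply this to $f=F^-y$ for each eigenvector $y$ of $\Lambda^-$. We obtain
$$
F^-_s=\sum_i e_i^TT^-g_{si}(\Lambda^-).
$$
On the circle $|z-1|=1/N$ we have $g_{si}=\widetilde O(N^{-\ell})$. There the resolvents of $\Lambda^-$ and of its diagonal part have spectral norm at most $2N$. By Cauchy's formula, replacing $\Lambda^-$ and $T^-$ by their diagonal parts changes $F_s^-$ by $\widetilde O(N^{-\ell}\cdot N\cdot N^{-2\ell})$. This proves (12). ∎

### 5.3 The Iteration

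We begin with a rough estimate. Suppose that $\|Q_r-I\|\le N^{-1/2}$. By (10), every anchor has its own label, the interior nodes of the legs have label $0$, and a probe with home $j$ has label $j$ or $\bar j$. All retained elements are positive.

By orthogonality, the diagonal elements of $Q_r$ are $1+O(1/N)$. Hence $X^T\Psi_r=I+O^*(1/N)$, and the same holds for its polar factor. By induction,
$$
Q_r=I+O^*(1/N)\quad\text{for all }r, \tag{13}
$$
with a constant that does not depend on $r$. The residual is then $O^*(1/N)$. Together with (8), this proves (3).

**Lemma 5.2.** *In $\Psi_r$, the probe of a switch $s$ has its home as label if and only if $s\in C_{r+1}$. Every partner has its home as label. The observers $o_+$ and $o_-$ have different labels if and only if $r<r^*$. Mirror nodes have the mirrored labels.*

*Proof.* We show by induction that $Q_r$ is invariant and that
$$
Q_r^-=I+N^{-\ell-2}\tilde u+\widetilde O(N^{-2\ell}),\qquad
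\langle E_t,\tilde u-u(C_r)\rangle=O^*(M^{2t}/N)\quad(1\le t\le p), \tag{14}
$$
where $\tilde u$ is skew-symmetric. This holds for $r=0$. Only levels $t$ and $t+1$ contribute to $\langle E_t,u(C)\rangle$, so this coordinate is $O^*(M^{2t})$ for every $C$.

*The labels.* A probe $s$ with home $j$ takes label $j$ exactly when $F^-_sQ_r^-e_j>0$. Since $\ell\ge8$, an error $\widetilde O(N^{1-3\ell})$ is $N^{-2\ell-3}O^*(1/N)$. For the probe or partner of a switch of level $t$, equations (2), (12) and (14) therefore give
$$
F^-_sQ_r^-e_j=2c_sN^{-2\ell-2}\big(\langle v_s,u(C_r)\rangle-\tau_s+O^*(M^{2t}/N)\big).
$$

The direction $v_s$ is orthogonal to all levels except $t-1,t,t+1$. So $\langle v_s,u(C_r)\rangle$ is an integer multiple of $M^{2t-2}$, whereas $\tau_s$ is an odd multiple of $\frac12M^{2t-2}$. Their difference has modulus at least $\frac12M^{2t-2}$, and for large $c_2$ the error cannot change its sign. For the probe of a switch, this is rule (4). For a partner the difference is positive, because $|\langle v_s,u(C_r)\rangle|\le3h^2M^{2t+3}$.

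For the observers the same computation gives
$$
N^{-2\ell-3}\big(\langle E_p,u(C_r)\rangle\pm M^{2p+1}+O^*(M^{2p}/N)\big).
$$
By Lemma 4.1, the inner product lies in $[0,8mM^{2p}]$ for $r<r^*$, and is at least $2M^{2p+1}$ afterwards. This proves the assertion about the observers. There are no ties, so $\Psi_r$ and $Q_{r+1}$ are invariant.

*The next rotation.* We have $Q_{r+1}^-=\operatorname{pol}(G)$, where $G=(X^-)^T\Psi_r^-$. The diagonal elements of $G$ are $1+O^*(1/N)$. Put $\sigma_s=1$ if probe $s$ has its home as label, and $\sigma_s=-1$ otherwise. Up to $\widetilde O(N^{-2\ell})$, the contributions to the off-diagonal part of $G$ are as follows.

- The interior nodes of the legs contribute nothing, since their rows in $\Psi_r^-$ are zero.
- The anchors contribute nothing, by Lemma 5.1.
- The probe or partner of a switch has the row $N^{-1}F_s^-$ in $X^-$, and the row $\sigma_sN^{-1}(\frac12+O^*(1/N))e_j^T$ in $\Psi_r^-$. It contributes $\frac12\sigma_s\gamma_{si}N^{-\ell-2}(1+O^*(1/N))$ in position $(i,j)$.
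- The observers contribute $O^*(N^{-\ell-3})$.

By Lemma 2.2, the leading term of $Q_{r+1}^--I$ is
$$
\tfrac14N^{-\ell-2}\sum_{\text{switches, partners}}\sigma_s\,\gamma_s\wedge e_j
=\tfrac12N^{-\ell-2}\sum_{\text{switches}}(\sigma_s+1)c_sv_s
=N^{-\ell-2}u(C_{r+1}).
$$
In the coordinate $E_t$, each summand is $O^*(M^{2t})$ and carries a relative error $O^*(1/N)$. The quadratic remainder in Lemma 2.2 is $\widetilde O(N^{-2\ell})$. This proves (14) for $r+1$.

The computation of $Q_{r+1}$ used $Q_r$ only through the labels and (13). Hence the constants do not grow with $r$. ∎

The anchors identify the parts. By Lemmas 4.1 and 5.2, the partitionings of $\Psi_0,\dots,\Psi_{r^*-1}$ are therefore different. That of $\Psi_{r^*}$ differs from all of them at the observers.

### 5.4 The Cut Functions

Take the value of $H$ for part (b). By (10) and (13), for both cut functions the vectors in (1) have the form
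$$
\varphi_\alpha=N^{-3/2}\big(\eta_\alpha+O^*(1/N)\big)e_{\text{label of }\alpha}.
$$
Here $\eta_\alpha=1$, except that $\eta_\alpha=\frac12$ at all probes in the case of $\Phi^{\rm cut}$.

Let $S$ be the Laplacian of the unweighted star on $k$ nodes, so that $k\le\|S\|\le2k$. Put $\rho=2Rn_0\|S\|/N^2$. The contributions to (1) are as follows.

- The edges between anchors contribute a matrix of norm $\rho(1+O^*(1/N))$.
- A heavy edge contributes $O^*(N^{-4})$ if its ends have the same label. Otherwise its contribution has norm at least $(H-1)/(3N^2)$.
- The remaining edges, loops excluded, have total weight at most $n_0N$. Their contribution has norm at most $3n_0/N^2\le0.3\rho/R$.

All summands of (1) are positive semidefinite, so omitting some of them cannot increase the norm. The first estimate also holds for $Y=X$, which gives $L_k\ge\rho(1-O^*(1/N))$.

For $r\ge r^*$, both cut functions are therefore at most
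$$
\rho\big(1+0.3/R+O^*(1/N)\big)\le(1+1/R)L_k.
$$
Since they are at least $L_k$, we also have $L_k\le2\rho\le8kRn_0/N^2$. For $r<r^*$ they are at least
$$
\frac{H-1}{3N^2}=\frac{8kR^2n_0}{N^2}\ge RL_k.
$$

### 5.5 Removing the Weights

Expand the graph with cells of $N^3$ nodes. An edge of weight $w$ becomes a $w$-regular simple bipartite graph between two cells. A loop of weight $w$ becomes a $w$-regular simple graph on one cell. These graphs exist because $w<N^3$ and $N$ is even.

Consider the normalized adjacency matrix on the vectors that sum to zero on every cell. There the adjacency matrix inside an anchor cell equals $-I$ minus that of the complementary graph. After normalization its spectral norm is at most $(N^3-w)/N^3=O^*(N^{-2})$. Every other block has spectral norm at most the corresponding element of $A$. So the new eigenvalues are at most $1-1/H+O^*(1/N)$.

Thus (8), the run of the algorithm and the cut functions are preserved. The eigenvalue 1 remains simple, so the graph is connected. It has $(k+n_0)N^3\le K^c$ nodes. For $H=1$, (8) gives $\lambda_{k+1}\le1/R$. For the other value of $H$ it gives $1-\lambda_{k+1}\ge1/(2H)\ge RL_k$. This completes the proof of Theorem 3.1. ∎

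## 6 Weighted Graphs

With arbitrary weights the mirror is not needed, and all $d$ dimensions of the orthogonal group can be used. Put $\theta=1/(kR)$ and $g=7k/\theta$. Let $z$ be an integer vector with $z_i=z_j=0$, whose elements are at most $g$ and whose negative elements sum to at least $-3$. We call the direction
$$
V_{ij}(z)=x\wedge(e_j-e_i)=2gE_{ij}+z\wedge(e_j-e_i),\qquad x=g(e_i+e_j)+z, \tag{15}
$$
*admissible*.

**Proposition 6.1.** *For $k\ge3$ there is a chain of length $d=\binom k2$ with admissible terms and $h=3g$.*

The chain is written out in Appendix A.

*Proof of Theorem 3.2.* Take the counter of this chain. Each switch $s$ gives a node, with the vector $x_s$ and the indices $i_s,j_s$ of (15). Add at most $d$ *balancing nodes* $s$, with $x_s=ge_i+e_j$, $i_s=i$, and positive integer weights $c_s$. For these nodes $x_s\wedge e_{i_s}=E_{ji}$, so they can be chosen such that
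$$
\sum_s c_s\,x_s\wedge e_{i_s}=0, \tag{16}
$$
where the sum is over both kinds of nodes.

*The eigenvectors.* Let $\Gamma=1+2\max_{s,C,l}|x_s^Tu(C)e_l|$. Let the vector $\pi_s$ have the element $0$ at $i_s$, the element $\tau_s$ at $j_s$ if $s$ is a switch, and the element $\Gamma$ elsewhere.

All numbers introduced so far are bounded by an integer $K=(kmR)^{O(k^2)}$. In this proof $O^*$ hides a fixed power of this $K$. Take $\varepsilon=K^{-c_2}$, with $c_2$ a large absolute integer, and put
$$
S_0=\frac2g\sum_sc_sx_sx_s^T,\qquad \xi_s=x_s+\varepsilon\big(\tfrac12S_0x_s-\pi_s\big).
$$
Let $Z$ have the rows $(2\varepsilon c_s/g)^{1/2}\xi_s^T$. Add $k$ anchors, and define
$$
Y=\begin{pmatrix}I\\Z\end{pmatrix},\qquad T=(Y^TY)^{-1/2}=I-\tfrac\varepsilon2S_0+O^*(\varepsilon^2),\qquad X=YT.
$$

*The graph.* Let $\mathbf 1$ be the vector of ones, and put
$$
y=Y\mathbf 1,\qquad A=(1-\theta)XX^T+\theta\,yy^T/\|y\|^2.
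$$
For an anchor $\alpha$ write $x_\alpha=ge_\alpha$. For all nodes we then have $\mathbf 1^Tx_\alpha\ge g$ and $x_\alpha^Tx_\beta\ge-6g$. So $y>0$, and $A_{\alpha\beta}$ is a positive multiple of
$$
(1-\theta)x_\alpha^Tx_\beta+\frac\theta k(\mathbf 1^Tx_\alpha)(\mathbf 1^Tx_\beta)+O^*(\varepsilon)\ \ge\ g-O^*(\varepsilon)>0.
$$
Since $Ay=y$, the matrix $A$ is the normalized adjacency matrix of $B=\operatorname{diag}(y)A\operatorname{diag}(y)$. Its eigenvalues are $1$, then $1-\theta$ with multiplicity $k-1$, and then $0$. Hence $L_k\le1/R$, and $X$ spans the leading eigenspace.

Every square root occurs squared in $B$. The elements of $B$ are thus rational. They are obtained by sums, products and one $k\times k$ inversion, so they have the stated bit length.

Expand the graph with cells of two nodes. Join the two copies of $\alpha$ with weight $b_{\alpha\alpha}$, and join copies of different nodes with weight $b_{\alpha\beta}/2$. The new eigenvalues are $-A_{\alpha\alpha}<0$. The number of nodes is at most $2(k+d+6md)\le7mk^2$.

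*The iteration.* By Lemma 2.1 we may take $Q_0=I$. Assume that $Q_r=I+\varepsilon u(C_r)+O^*(\varepsilon^2)$. The anchors keep their own labels, and
$$
\xi_s^TTQ_r=x_s^T+\varepsilon\big(x_s^Tu(C_r)-\pi_s^T\big)+O^*(\varepsilon^2).
$$
The element of largest modulus is positive, and lies at a position where $x_s$ equals $g$. The penalty $\Gamma$ excludes all positions except $i_s$ and, for a switch, $j_s$. By (2), the element at $j_s$ exceeds the one at $i_s$ by
$$
\varepsilon\big(\langle v_s,u(C_r)\rangle-\tau_s\big)+O^*(\varepsilon^2).
$$
The expression in parentheses lies in $\mathbb Z+\frac12$. So the label $\nu_s$ equals $j_s$ exactly when $s\in C_{r+1}$. It follows that
$$
X^T\Psi_r=I+S_1+2\varepsilon\sum_sc_sx_se_{\nu_s}^T+O^*(\varepsilon^2),
$$
where $S_1=O^*(\varepsilon)$ is symmetric. Lemma 2.2 and (16) now give
$$
Q_{r+1}=I+\varepsilon\sum_sc_s\,x_s\wedge e_{\nu_s}+O^*(\varepsilon^2)=I+\varepsilon u(C_{r+1})+O^*(\varepsilon^2).
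$$
Given the labels, this step uses only $\|Q_r-I\|\le\varepsilon(1+\max_C\|u(C)\|)$. The errors therefore do not accumulate.

The residual is $O^*(\sqrt\varepsilon)$, so (3) holds. By Lemma 4.1, the first $m^d$ partitionings are different. ∎

## 7 Conclusions

The fast convergence observed in [5] does not follow from small $L_k$, a large eigenvalue gap, a small residual and the pivoted QR start, even for unweighted graphs. With a large relative gap, it is also unsafe to limit the number of iterations. In our examples for that case, the comparison of $\Phi^{\rm cut}$ with $L_k$ proposed in [5] detects exactly when the partitioning has become good, while the residual is small throughout.

The examples depend on very small differences between elements of the eigenvectors. They make no prediction about floating point computations or randomly perturbed graphs. Proposition 3.3 bounds the number of different partitionings, and not the number of iterations, since the nonzero elements of $\Psi$ can change while the labels stay fixed. For unweighted graphs the exponent has order $k^2$, but its exact value is left open.

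## Appendix A: A Chain of Full Length

**Proof of Proposition 6.1.** The first three levels are given in the coordinates $(E_{12},E_{23},E_{31})$:
$$
\begin{aligned}
a_1&=b_1=V_{12}(ge_3)=g(2,-1,-1),\\
a_2&=V_{13}(ge_2)=g(1,1,-2),& b_2&=V_{23}(ge_1)=g(-1,2,-1),\\
a_3&=V_{23}(-e_1)=(1,2g,1),& b_3&=V_{12}(-e_3)+V_{31}(-e_2)=(2g,1,1)+(1,1,2g).
\end{aligned}
$$
The sums $a_2+b_2=3g(0,1,-1)$ and $a_3+b_3=(2g+2)(1,1,1)$ satisfy (C1). Further,
$$
\langle a_1,a_2\rangle=\langle a_2,b_2\rangle=3g^2,\qquad \langle a_2,a_3\rangle=g(2g-1),\qquad\langle b_2,a_3\rangle=g(4g-2),
$$
and the terms of level 3 have positive coordinates. So these three levels form a chain.

For $q=4,\dots,k$ we append $q-1$ levels, of three types. Put $r=q-1$. No earlier term involves the index $q$.

*Type I.* Put $z_\pm=2e_q\pm e_2$ and
$$
w_\pm=z_\pm\wedge(e_r-e_1)=2(E_{1q}-E_{rq})\pm(E_{12}+E_{2r}).
$$
Take $a=2w_+$ and $b=2w_-$, with the terms
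$$
V_{1r}(z_\pm)=w_\pm+2gE_{1r},\qquad V_{r1}(-z_\pm)=w_\pm-2gE_{1r}.
$$
The sum $a+b=8(E_{1q}-E_{rq})$ satisfies (C1). The inner products within the level are positive, since $\langle w_+,w_-\rangle=6$ and $w_\pm\perp E_{1r}$.

For $q=4$, the terms of $a$ project to $(1,1,\pm2g)$ in the coordinates above. Their inner products with $a_3$ are $1+2g\pm2g\ge1$. Moreover, $a$ projects to $(2,2,0)$, which has positive inner product with all terms of level 3.

For $q\ge5$, the preceding level is of type III below, and has the terms $2gE_{2r}\pm(E_{3r}+E_{23})$. Each of them has inner product $2g$ with each term of $a$. So (C2) and (C3) hold in both cases.

*Type II.* Take
$$
a=V_{1q}(e_r)=2gE_{1q}+E_{rq}+E_{1r},\qquad b=V_{rq}(e_1)=2gE_{rq}+E_{1q}-E_{1r}.
$$
The sum $(2g+1)(E_{1q}+E_{rq})$ is orthogonal to all earlier terms, and $\langle a,b\rangle=4g-1$. The terms of the preceding level have inner products $4g-2\pm2g>0$ with $a$.

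*Type III.* For $l=q-2,q-3,\dots,2$, take
$$
a,\ b=V_{lq}(\pm e_{l+1})=2gE_{lq}\pm(E_{l+1,q}+E_{l,l+1}).
$$
The sum is $4gE_{lq}$, and $E_{lq}$ occurs in no earlier term. Also $\langle a,b\rangle=4g^2-2$. If the preceding level is of type II, its terms have inner products $1$ and $2g$ with $a$. Otherwise both inner products are $2g$.

All terms are admissible and satisfy $\langle v,v\rangle\le9g^2$. The number of levels is $3+\sum_{q=4}^k(q-1)=\binom k2$. ∎
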